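# A short proof that conditional additive independence has a perfect map

Claude

*Autonomous unpublished manuscript*

## Abstract

Bacchus and Grove showed that the conditional additive independencies of any utility function are exactly the separations of an undirected graph, and that the utility is a sum of functions of that graph's cliques.

We prove both theorems directly from the definition in terms of lotteries. The first reduces to the fact that a function ignores a set of variables if it ignores each of them. The second is an induction on a three-term recurrence. Neither proof uses graphoid axioms, Möbius inversion, or a lemma for merging decompositions, and the variables may have arbitrary domains.

## 1 Introduction

A utility function over many attributes is usually too large to tabulate, so one looks for independencies that break it into smaller pieces. For *conditional additive independence* (CA-independence), Bacchus and Grove [BG95] showed that a graph records all there is to know. Their Theorem 3.4 says that every utility function has a *perfect map*, a graph whose separations coincide with its CA-independencies. Their Theorem 3.5 obtains the pieces from the cliques.

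Their argument has several layers. It starts from a quoted functional form for CA-independence and a lemma on merging additive decompositions, whose proof is omitted. It then verifies five axioms and appeals to the characterization of graph separation by Pearl and Paz [PP89]. The omitted lemma follows from a later result of Arditti, Como and Fagnani [ACF20, Lemma 1].

There is a quicker route through probability. On finite domains, the CA-independencies of $u$ are those conditional independencies of the distribution proportional to $e^u$ that involve all the variables. Both theorems therefore follow from the Hammersley–Clifford theorem (see [Cli90, Lau96]), which then contains the difficulty. That theorem has several proofs, including recent ones [ACF20, Bor, KS24]. The shortest we know is Grimmett's [Gri73], by Möbius inversion, and we take it as the standard to improve on.

Section 2 gives the definitions, and Section 3 proves the two theorems without quoting any result. The ingredients are classical, and our contribution is an arrangement of them that makes the usual machinery unnecessary. In particular, the difference $u-u^X$ used below is a conditional utility in the sense of Brafman and Engel [BE09, BE10], and a multiplicative form of our recurrence appears in Kahle and Sullivant [KS24]. Section 3.1 says what is borrowed and which steps have been removed.

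## 2 Preliminaries

**Notation:** $V$ is a finite set of variables, each with a nonempty domain $d_v$, finite or infinite. A *state* is an element of $S=\prod_{v\in V}d_v$, and $u:S\to\mathbb R$ is a utility function. A *lottery* is a probability distribution on $S$ with finite support.[^1] Lotteries are ranked by expected utility. We often write $x$ for the set $\{x\}$.

The first definition combines Definitions 2.1, 2.7 and 2.10 of [BG95].

**Definition 2.1:** Let $X,Y,Z$ be disjoint sets with union $V$. Then $CAI(X,Z,Y)$ holds if two lotteries have equal expected utility whenever they fix $Z$ at the same value, have the same marginal on $X$, and have the same marginal on $Y$. ∎

Since $X$ and $Y$ determine $Z$, we abbreviate this to $X\perp Y$. The relation $\perp$ is symmetric by definition.

In an undirected graph on $V$, a set $Z$ *separates* $X$ from $Y$ if it meets every path between them. When $Z=V-X-Y$, this just says that no edge joins $X$ to $Y$.

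**Definition 2.2:** A graph on $V$ is a *CA-independence map* for $u$ if, for all disjoint $X,Y\subseteq V$,

$$\text{no edge joins } X \text{ to } Y \quad\Longrightarrow\quad X\perp Y.$$

It is a *perfect map* if the converse also holds. ∎

Nothing is lost by considering only triples that cover $V$. When $R=V-X-Y-Z$ is nonempty, [BG95] takes $CAI(X,Z,Y)$ to mean that $X\cup R_1\perp Y\cup R_2$ for some partition $R_1,R_2$ of $R$. Separation obeys the same rule: $Z$ separates $X$ from $Y$ iff, for some such partition, no edge joins $X\cup R_1$ to $Y\cup R_2$. (For "only if", let $R_1$ consist of the vertices of $R$ reachable from $X$ without meeting $Z$.) So a map of either kind is also correct for these triples.

**Definition 2.3:** A *clique* is a possibly empty set of pairwise adjacent vertices. A function on $S$ *decomposes over* a graph $G$ if it has the form $\sum_C f_C$, where $C$ ranges over the maximal cliques of $G$ and $f_C$ depends only on the variables in $C$. ∎

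## 3 Conditional Additive Independence

Choose a reference value for each variable. Let $s^X$ be the state $s$ with the variables in $X$ reset to their reference values, and for any function $f$ on $S$ put $f^X(s)=f(s^X)$.

Say that $f$ *ignores* $Y$ if $f(s)=f(t)$ whenever $s$ and $t$ agree outside $Y$. For instance, $f^X$ ignores $X$. Because variables can be changed one at a time,

$$f \text{ ignores } Y \quad\Longleftrightarrow\quad f \text{ ignores each } y\in Y. \tag{1}$$

We begin by putting CA-independence in these terms.

**Lemma 3.1:** *For disjoint $X$ and $Y$, we have $X\perp Y$ iff $u-u^X$ ignores $Y$.*

**Proof:** Let $Z=V-X-Y$. Suppose that $X\perp Y$, and let $s$ and $t$ agree outside $Y$. Compare a fair coin toss between $s$ and $t^X$ with a fair coin toss between $s^X$ and $t$. These lotteries fix $Z$ at the same value and have the same marginals on $X$ and on $Y$. Hence $u(s)+u(t^X)=u(s^X)+u(t)$, so $u-u^X$ has the same value at $s$ and $t$.

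Conversely, suppose that $u-u^X$ ignores $Y$, and write $u=(u-u^X)+u^X$. Once $Z$ is fixed, the first term depends only on $X$ and the second only on $Y$. So the two marginals determine the expected utility. ∎

The main theorem follows at once.

**Theorem 3.2** ([BG95, Theorem 3.4])**:** *Every utility function has a perfect map, namely the graph in which distinct $x$ and $y$ are adjacent unless $x\perp y$.*

**Proof:** By Lemma 3.1 and (1), $X\perp Y$ iff $X\perp y$ for every $y\in Y$. Since $\perp$ is symmetric, the same rule applies to its left argument: $X\perp y$ iff $x\perp y$ for every $x\in X$. Thus $X\perp Y$ iff no edge joins $X$ to $Y$. ∎

The second theorem applies to every independence map, and in particular to the one just constructed.

**Theorem 3.3** ([BG95, Theorem 3.5])**:** *A graph $G$ on $V$ is a CA-independence map for $u$ iff $u$ decomposes over $G$.*

**Proof:** Let $G$ be a CA-independence map. We show by induction on $|V-W|$ that $u^W$ decomposes over $G$ for every $W\subseteq V$. The case $W=\emptyset$ is the claim.

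If $V-W$ is a clique, then $u^W$ depends only on that clique, which lies in a maximal one, and we are done. Otherwise, choose distinct nonadjacent $x,y\in V-W$. Then $x\perp y$, so by Lemma 3.1 the function $u-u^x$ has the same value at $s^W$ and $s^{W\cup y}$, for every $s$. That is,

$$u^W=u^{W\cup x}+u^{W\cup y}-u^{W\cup\{x,y\}}. \tag{2}$$

The three functions on the right decompose by induction, and hence so does $u^W$.

Conversely, let $u=\sum_C f_C$, and suppose that no edge joins the disjoint sets $X$ and $Y$. Each clique $C$ misses $X$ or misses $Y$. In the first case $f_C-f_C^X$ is zero, and in the second it ignores $Y$. So $u-u^X$ ignores $Y$, and $X\perp Y$ by Lemma 3.1. ∎

Unwinding the induction produces the decomposition explicitly.

**Example 3.4:** Suppose the four-cycle $a,b,c,d$ is a CA-independence map for $u$, and write sets as strings. Apply (2) to the pair $a,c$, and then apply it in each resulting term to the pair $b,d$. This gives

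$$u=u^{ab}+u^{bc}+u^{cd}+u^{ad}-u^{abc}-u^{abd}-u^{acd}-u^{bcd}+u^{abcd}.$$

Each of the first four terms depends on one edge, each of the next four depends on one variable, and the last is constant. ∎

### 3.1 Comparison

Any proof has to pass from lotteries to an equation for $u$. Lemma 3.1 is this step, and we claim no novelty for it. The two coin tosses are Fishburn's argument for additive utility [Fis65] (see also [KR76]). Brafman and Engel [BE10] define independence by the invariance of such differences, and go on to verify the semi-graphoid axioms. Resetting variables is also the basic operation in Hammersley and Clifford's original proof [Cli90]. The proofs differ in what remains to be done after this step.

The Möbius proof [Gri73, Lau96] introduces, for every $A\subseteq V$, the potential

$$\phi_A=\sum_{B\subseteq A}(-1)^{|A-B|}\,u^{V-B}.$$

It establishes the inversion formula $u=\sum_A\phi_A$. It then groups the terms of $\phi_A$ in fours, using (2), to show that $\phi_A=0$ unless $A$ is a clique. The perfect map is deduced last, from the resulting decomposition. Our proof of Theorem 3.2 needs none of these steps, and does not mention cliques. Our proof of Theorem 3.3 keeps only the identity (2), and drops the potentials, the inversion formula and the cancellation.

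The axiomatic proof [PP89, Lau96] verifies the graphoid axioms and then passes from pairs to sets by induction on the size of the separator. The idea behind (1) is familiar from that setting, where it yields the intersection axiom for positive distributions. Applied directly to $u-u^X$, once for each argument of $\perp$, it gives both directions of Theorem 3.2 together. The axioms never need to be stated.

The closest precedent for our proof of Theorem 3.3 is that of Kahle and Sullivant [KS24, Section 6], who prove a Hammersley–Clifford theorem for binary variables with natural lattice support. They first choose clique parameters, by a triangularity argument, to match certain probabilities. They then use the multiplicative form of (2) to show that the other probabilities match too. We read (2) as an identity between *functions*, where they use one between numbers. The base cases of the induction are then already functions of cliques, so there are no parameters to choose and the sizes of the domains play no part.

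## 4 Conclusions and Future Work

CA-independence has a perfect map for two reasons. The relation $X\perp Y$ is symmetric, and for fixed $X$ it says that one particular function ignores $Y$. The clique decomposition holds because a nonadjacent pair of variables always allows the utility to be rewritten in terms of functions with fewer arguments.

Both arguments use the product structure of the state space, since they change or reset variables freely. When constraints exclude some states, (1) can fail and the terms of (2) may be undefined. The lattice supports of [KS24] suggest one class of constraints for which similarly short arguments might be sought.

[^1]: If $u$ is measurable for a product $\sigma$-algebra, one may also admit any distributions under which $u$ is integrable. The only step affected is the last sentence in the proof of Lemma 3.1, that the marginals determine the expectation of a sum $f(X)+g(Y)$. This holds even if $f$ and $g$ are not separately integrable, a fact due to Simons [Sim77]. Indeed, it holds for their truncations $f_m,g_m$ to $[-m,m]$, and $|f_m+g_m|\le|f+g|$, so dominated convergence applies.
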